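# Shape of the Pareto set in nonsmooth multiobjective descent

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence proof of the stochastic multi subgradient descent algorithm of Poirion, Mercier and Désidéri assumes that moving to the nearest Pareto point improves every objective. We ask which Pareto sets allow this, for finitely many strongly convex, possibly nonsmooth, mean objectives. For the mean problem, the assumption holds exactly when all bounded subgradient iterations with the usual diminishing steps approach the Pareto set, however the objectives are weighted. The main result leaves the dimension and the number of objectives free. Up to piecewise linear homeomorphism, the polyhedral Pareto sets satisfying the assumption are exactly the collapsible polyhedra, and no other type appears when it is dropped. For two objectives with distinct minimizers and bounded trade-offs, the admissible Pareto sets are exactly the arcs with uniformly increasing chords whose tangent has finite quadratic variation.

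**Keywords** Multiobjective optimization · Nonsmooth · Pareto set · Collapsibility · Increasing chords

## 1 Introduction

Poirion et al. [15] extended the stochastic gradient algorithm to several nonsmooth convex objectives. Their algorithm, SMSGDA, combines sampled subgradients with minimum norm weights. Its analysis rests on an assumption, called H5, which compares each point with its nearest Pareto point. In general the sampled direction is biased and the method can fail [17]. Later analyses therefore use growing batches [7,13] or gradient tracking [9]. We return to the assumption itself, which is a geometric condition on the Pareto set.

The shape of Pareto sets has mostly been studied in two ways. Peleg [14] proved contractibility of efficient sets under convexity and closedness assumptions. For smooth strongly convex objectives satisfying a rank condition, Hamada et al. [10] showed that the Pareto set is a curved simplex. These results do not say which contractible shapes occur for nonsmooth objectives. The relevant notion turns out to be collapsibility, which has been related to convexity in other settings by Adiprasito and Benedetti [1] and by Jeffs and Novik [11].

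This paper studies which sets can be the Pareto set of a strongly convex problem satisfying H5. Section 2 collects the tools. In Sect. 3 we show that the assumption is equivalent to convergence for arbitrary weights. We then classify polyhedral Pareto sets up to piecewise linear homeomorphism, with and without the assumption, and describe the case of two objectives with bounded trade-offs. Section 4 gives examples, including the first test problem of [15].

## 2 Preliminaries

A function $f:\mathbb R^n\to\mathbb R$ is strongly convex with modulus $c>0$ if $f-\frac c2\|\cdot\|^2$ is convex. The minimum norm element of $\partial f(x)$ is denoted $\partial^0f(x)$. A σ-sequence is a positive sequence with $\sum t_k=\infty$ and $\sum t_k^2<\infty$.

**Theorem 1** [5, Theorems 3.1 and 3.2] *Let $f:\mathbb R^n\to\mathbb R$ be convex. From each point starts a unique locally Lipschitz curve $y$ with $y'\in-\partial f(y)$ almost everywhere. Its right derivative exists at every time, equals $-\partial^0f(y)$, is right continuous and has nonincreasing norm. Moreover $(f\circ y)'=-\|y'\|^2$ almost everywhere.*

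These curves form the flow of $f$. If $f$ is strongly convex, two trajectories approach each other at rate $e^{-cs}$. Each trajectory then converges to the minimizer with exponentially decaying speed, so it has finite length.

**Definition 1** A polyhedron is a finite union of compact convex polytopes. An elementary collapse of a simplicial complex removes two simplices $\sigma\subsetneq\sigma'$, where $\sigma'$ is the only simplex strictly containing $\sigma$. A complex is collapsible if elementary collapses reduce it to a vertex. A polyhedron is collapsible if one of its triangulations is.

Cones are collapsible, and deleting a vertex whose link is collapsible is a sequence of elementary collapses. The order complex of a finite ordered set has the chains of that set as simplices. We use two standard facts of piecewise linear (PL) topology [16, Chap. 3].

- P1 A collapsible PL manifold is a ball.
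- P2 If $H$ and $H'$ are $d$-balls in the boundaries of two $(d+1)$-balls, every PL homeomorphism $H\to H'$ extends to a PL homeomorphism of the $(d+1)$-balls.

## 3 The nearest point assumption

### 3.1 Problem statement

Let $F_i(x)=\mathbb E[f_i(x,W)]$, $i=1,\dots,m$, be the mean objectives. Throughout Sect. 3 they are finite on $\mathbb R^n$ and strongly convex with modulus $c$. A point $x'$ dominates $x$ if $F_i(x')\le F_i(x)$ for all $i$, with one inequality strict. The Pareto set $P$ consists of the minimizers of the convex combinations $\sum\lambda_iF_i$, and it is compact.

Assumption H5 of [15] requires $f_i(x,w)-f_i(x^\perp,w)\ge\frac{c_i}2\|x-x^\perp\|^2$ for all $x$, $w$ and $i$, where $x^\perp$ is a point of $P$ nearest to $x$. Taking expectations gives the following condition.

- (N) Every $x\in\mathbb R^n$ has a nearest point $x^\perp\in P$ with $F_i(x^\perp)\le F_i(x)$ for all $i$.

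We want to know which sets $P$ are compatible with (N).

### 3.2 Convergence for arbitrary weights

**Theorem 2** *The following statements are equivalent.*

1. *Condition* (N) *holds.*
2. *$P$ is invariant under the flow of each $F_i$.*
3. *$F_i(x)\ge F_i(p)+\frac c2\|x-p\|^2$ for all $i$, all $x$ and every point $p\in P$ nearest to $x$.*
4. *For every σ-sequence and all convex weights $\lambda_{k,i}$, every bounded sequence*
$$x_{k+1}=x_k-t_k\sum_i\lambda_{k,i}\xi_{k,i},\qquad \xi_{k,i}\in\partial F_i(x_k),$$
*satisfies $\operatorname{dist}(x_k,P)\to0$.*

*Proof* 1⇒2. Let $y$ be a trajectory of $F_i$ and $h=\frac12\operatorname{dist}(y,P)^2$. The locally Lipschitz function $h$ lies below $\frac12\|y(\cdot)-y(s)^\perp\|^2$, with equality at $s$. Hence, almost everywhere,
$$h'=\langle y',y-y^\perp\rangle\le F_i(y^\perp)-F_i(y)\le0.$$

2⇒3. The trajectory $y$ of $F_i$ from $p$ stays in $P$, so
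$$0\le\tfrac12\|y(s)-x\|^2-\tfrac12\|p-x\|^2\le\int_0^s\Big(F_i(x)-F_i(y)-\tfrac c2\|x-y\|^2\Big).$$
Divide by $s$ and let $s\downarrow0$.

3⇒4. This is the computation of [15]. If $M$ bounds the subgradients along the sequence, then $l_k=\operatorname{dist}(x_k,P)^2$ satisfies $l_{k+1}\le(1-ct_k)l_k+M^2t_k^2$. Thus $l_k\to0$.

4⇒1. Suppose that $p\in P$ is nearest to $x$ and that $F_i(x)<F_i(p)$. Choose $\beta,\eta>0$ with $F_i\ge F_i(x)+\beta$ on the ball $B(p,\eta)$. Choose $r$ such that $B(p,\eta)\subset B(0,r)$ and $F_j(z)\ge F_j(0)$ for all $j$ when $\|z\|\ge r$. Let $M$ bound all subgradients on $B(0,r+2)$. Take a σ-sequence with $M^2\sum t_k^2\le1$ and $M^2t_k\le\beta$, and start at $p$.

A step from $B(0,r)$ ends in $B(0,r+1)$. Any other step from $B(0,r+2)$ increases the squared norm by at most $M^2t_k^2$. Hence the sequence stays in $B(0,r+2)$ for all choices of weights.

Fix $0<\varepsilon\le\eta/2$ and alternate two phases. In the first, use weights for which $p$ minimizes $\sum\lambda_jF_j$, until $\|x_k-p\|\le\varepsilon$. This phase ends, by the recursion above applied to $\|x_k-p\|^2$. In the second, use $F_i$ alone until the sequence leaves $B(p,\eta)$. Each such step decreases $\|x_k-x\|^2$ by at least $\beta t_k$, so this phase also ends. Its step sizes sum to at least $\eta/(2M)$. At its end
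$$\|x_k-x\|^2\le(\operatorname{dist}(x,P)+\varepsilon)^2-\beta\eta/(2M).$$
For small $\varepsilon$ the right side is less than $\operatorname{dist}(x,P)^2$. Infinitely many iterates are then bounded away from $P$. □

*Remark 1* By statement 3, a problem satisfying (N) satisfies H5 with $f_i(x,w)=wF_i(x)$ and $W$ uniform on $[\frac12,\frac32]$. So (N) and H5 allow the same Pareto sets. The global bound on subgradients assumed in [15] is incompatible with quadratic growth away from a compact set, and statement 4 uses bounded iterates instead.

### 3.3 Polyhedral Pareto sets

In the next theorem $n$ and $m$ are not prescribed.

**Theorem 3** *For a nonempty polyhedron $Q$ the following statements are equivalent.*

1. *$Q$ is PL homeomorphic to a polyhedron which is the Pareto set of finitely many strongly convex functions.*
2. *The same holds with functions satisfying* (N).
3. *$Q$ is collapsible.*

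The proof needs four intermediate results. The first deletes simplices in the order given by a convex function, as in [1]. The new point is that the links met during the deletion come from smaller boxes in the objective space, which permits an induction.

**Proposition 1** *If $P$ is the union of a finite geometric simplicial complex $K$, then the barycentric subdivision of $K$ is collapsible. Condition* (N) *is not required.*

*Proof* For $a\in\mathbb R^m$ put
$$C_a=\{x:F_i(x)<a_i\ \text{for all } i\},\qquad U_a=\{\sigma\in K:\sigma\cap C_a\ne\emptyset\}.$$
We show by induction on the cardinality of $U_a$ that its order complex is collapsible whenever $C_a\neq\emptyset$. For large $a$ this complex is the barycentric subdivision of $K$.

The function $h=\max_i(F_i-a_i)$ is strongly convex. Its minimizer $q$ lies in $C_a$. It also lies in $P$, since a point dominating $q$ would be another minimizer. Thus $U_a\ne\emptyset$. For $\sigma\in U_a$ let $p_\sigma$ be the unique minimizer of $h$ on $\sigma$, and let $b=\max_{\sigma\in U_a}h(p_\sigma)<0$.

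If $b=h(q)$, then $U_a$ consists of the simplices containing $q$. It has a least element, so its order complex is a cone.

Suppose $b>h(q)$. Let $p$ be one of the points $p_\sigma$ with $h(p)=b$. Put $A_p=\{\sigma\in U_a:p_\sigma=p\}$, and let $\kappa\in A_p$ be the smallest simplex containing $p$. If $\sigma'\in U_a$ is a face of $\sigma\in A_p$, then $b\ge h(p_{\sigma'})\ge h(p_\sigma)=b$, so $p_{\sigma'}=p$. Hence every element of $U_a$ comparable with $\sigma$ contains $\kappa$. We can therefore delete the elements of $A_p\setminus\{\kappa\}$ one at a time, each link being a cone with apex $\kappa$.

The link of $\kappa$ is now the order complex of
$$V=\{\sigma\in U_a: p\in\sigma,\ h(p_\sigma)<b\}.$$
Put $a_i'=\min\{a_i+b,\ F_i(p)+\eta\}$. Then $C_{a'}=\{h<b\}\cap O_\eta$, where
$$O_\eta=\{x:F_i(x)<F_i(p)+\eta\ \text{for all }i\}.$$
Pareto optimality and strict convexity imply that $p$ is the only point with $F_i\le F_i(p)$ for all $i$. By compactness of sublevel sets, the neighbourhoods $O_\eta$ shrink to $p$ as $\eta\downarrow0$. Fix $\eta$ so that $O_\eta$ meets only simplices containing $p$.

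If $h(z)<b$, the points of the segment $(p,z]$ close to $p$ belong to $C_{a'}$. Taking $z=q$ shows that $C_{a'}\ne\emptyset$. Taking $z=p_\sigma$ for $\sigma\in V$ shows that $U_{a'}=V$. Since $V\subset U_a\setminus\{\kappa\}$, the link of $\kappa$ is collapsible by induction, and $\kappa$ can be deleted.

Elements of different sets $A_p$ are incomparable, so these sets can be deleted independently. What remains is $U_{a+(b,\dots,b)}$, to which the induction hypothesis applies. □

The second result constructs objectives from data on the intended Pareto set. A vector is called tangent to $X$ at $p$ if it is the initial velocity of a curve in $X$ starting at $p$.

**Lemma 1** *Let $X\subset\mathbb R^n$ be nonempty and compact, and let $c>0$. For $i=1,\dots,m$ let $\varphi_i:X\to\mathbb R$ and $g_i:X\to\mathbb R^n$ be bounded. Suppose that each $-g_i(p)$ is tangent to $X$ at $p$, and that*
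$$\varphi_i(x)\ge\varphi_i(p)+\langle g_i(p),x-p\rangle+\tfrac c2\|x-p\|^2\qquad(x,p\in X).\tag1$$
*Suppose also that no point of $X$ dominates another for $(\varphi_i)$. Then the $\varphi_i$ extend to strongly convex functions which have Pareto set $X$ and satisfy* (N).

*Proof* For $x\in\mathbb R^n$ let $F_i(x)$ be the supremum over $p\in X$ of the right side of (1). This function is finite, strongly convex and equal to $\varphi_i$ on $X$. If $p\in X$ is nearest to $x$, tangency gives $\langle g_i(p),x-p\rangle\ge0$. Therefore
$$F_i(x)\ge F_i(p)+\tfrac c2\|x-p\|^2.$$
So every point outside $X$ is dominated. If a point dominated an element of $X$, its nearest point in $X$ would do so too, which is excluded. □

**Definition 2** A clause is a condition "$x_i=\alpha$ or $x_j=\beta$" with $i\ne j$ and $\alpha,\beta\in\{0,1\}$. A median complex is a nonempty connected set $X\subset[0,1]^N$ which is the solution set of a family of clauses and on which no coordinate is constant.

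Such a set is a union of faces of the cube. These are the standard embeddings of finite CAT(0) cube complexes [3], although we shall only use the definition.

**Proposition 2** *Let $X\subset[0,1]^N$, $N\ge1$, be a median complex. There are linear maps $A$ arbitrarily close to the identity such that $AX$ is the Pareto set of strongly convex functions satisfying* (N), *with one objective for each vertex of $X$.*

*Proof* For a given pair $\{i,j\}$ at most one clause holds on $X$. Indeed, two different clauses either fix a coordinate or confine $(x_i,x_j)$ to two points, and connectedness then makes a coordinate constant.

Define a symmetric matrix $S$ with zero diagonal. Set $S_{ij}=-1$ if a clause with $\alpha=\beta$ holds on $X$, $S_{ij}=1$ if a clause with $\alpha\ne\beta$ holds, and $S_{ij}=0$ otherwise. For $0<\varepsilon\le1/(4N)$ let $G=I+\varepsilon S$, whose eigenvalues lie in $[\frac34,\frac54]$. We apply Lemma 1 with the inner product $u^TGu'$. The map $A=G^{1/2}$ then carries the result to the standard inner product.

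Fix a vertex $v$ of $X$. A reflection $x_i\mapsto1-x_i$ changes the signs in row and column $i$ of $S$, so it respects this inner product. We may thus suppose $v=0$. Then no clause has $\alpha=\beta=1$.

Write $i\prec j$ if "$x_i=1$ or $x_j=0$" holds on $X$. This is a strict partial order, antisymmetry following from the uniqueness of clauses. Choose numbers $w_i\ge1$ with $w_j\ge2w_i/\varepsilon$ whenever $i\prec j$. For $p\in X$ let $J$ be the set of maximal elements of the support $\{i:p_i>0\}$, and define
$$\varphi(x)=\sum_iw_i\big(x_i+\tfrac12x_i^2\big),\qquad g(p)=\sum_{i\in J}w_i(1+p_i)e_i.$$
Slightly decreasing the coordinates in $J$ violates no clause, so $-g(p)$ is tangent to $X$. For $x\in X$,
$$\varphi(x)-\varphi(p)-g(p)^TG(x-p)=\sum_j\frac{w_j}2(x_j-p_j)^2+\sum_jr_j(x_j-p_j),$$
where $r_j=w_j(1+p_j)-(Gg(p))_j$. We check that each term of the last sum is nonnegative.

- If $j\in J$, then $S_{ij}=0$ for all $i\in J$. Hence $r_j=0$.
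- If $p_j>0$ and $j\notin J$, then $j\prec k$ for some $k\in J$, so $p_j=1$. Also $S_{ij}\ge0$ for all $i\in J$. Hence $r_j\le2w_j-\varepsilon w_k\le0$, while $x_j-p_j\le0$.
- If $p_j=0$, then for $i\in J$ the equality $S_{ij}=1$ forces $i\prec j$. Hence $r_j\ge w_j-2\varepsilon Nw_j\ge0$, while $x_j-p_j\ge0$.

This proves (1) with $c=\frac12$. In the original coordinates we have obtained, for each vertex $v$, a function $\varphi_v$ which is a sum of strictly increasing functions of the $|x_i-v_i|$.

It remains to exclude domination. Let $x\ne x'$ be in $X$. Put $v_i=x_i$ if $x_i\in\{0,1\}$. Otherwise put $v_i=0$ if $x_i'\ge x_i$, and $v_i=1$ if $x_i'<x_i$. The point $v$ satisfies every clause satisfied by $x$, so it is a vertex of $X$. Since
$$|x_i'-v_i|=|x_i-v_i|+|x_i'-x_i|\quad\text{for all } i,$$
we have $\varphi_v(x')>\varphi_v(x)$. Thus $x'$ does not dominate $x$. □

The last intermediate result is due to Adiprasito and Funar [2]. We include a proof in the present notation.

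**Lemma 2** *Every collapsible simplicial complex is PL homeomorphic to a median complex.*

*Proof* Reverse the collapses, starting from a point with $N=0$. We maintain a PL homeomorphism onto a median complex $X$ which sends each simplex onto a union of faces. The next step attaches a $(d+1)$-simplex along all its facets but one. The image $H\subset X$ of these facets is a PL $d$-ball and a union of faces.

Introduce a coordinate $y_C\in[0,1]$ for each face $C$ of $H$. Let $X'$ consist of the pairs $(x,y)$ with $x\in X$ such that
$$y_C>0\Rightarrow x\in C,\qquad y_Cy_{C'}=0\ \text{ if $C$ and $C'$ are incomparable}.$$
These conditions are families of clauses, and $X'$ is a median complex. We have $X'=X\cup E$ and $X\cap E=H$, where $E$ is the union of the cubes $C_0\times[0,1]^\Gamma$ over the chains $\Gamma=\{C_0\subsetneq\dots\subsetneq C_k\}$ of faces of $H$.

We compute the vertex links of $E$. A vertex has the form $(v,\mathbf 1_\Gamma)$, where $\Gamma$ is a possibly empty chain of faces containing $v$.

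If $\Gamma$ is empty, the link is the cone over the link of $v$ in $H$, barycentrically subdivided except on its base. It is a $d$-ball whose boundary contains that base.

If $\Gamma=\{C_0\subsetneq\dots\subsetneq C_k\}$, the link is the join of the following complexes:

- the $k$-simplex on $\Gamma$;
- a sphere of dimension $\dim C_0-1$, namely the boundary of the cone over the link of $v$ in $C_0$, subdivided as above;
- the order complexes of the open intervals $(C_{j-1},C_j)$, which are spheres of dimension $\dim C_j-\dim C_{j-1}-2$;
- the barycentric subdivision of the link of $C_k$ in $H$, a ball or sphere of dimension $d-\dim C_k-1$.

This join is again a $d$-ball. Hence $E$ is a PL $(d+1)$-manifold with $H\subset\partial E$.

Sending the coordinates $y_C$ to zero one at a time collapses $E$ onto $H$, since each step removes a cylinder over a subcomplex. So $E$ is a ball by P1. By P2 the homeomorphism extends to one from the new simplex onto $E$. The remaining facet goes to the closure of $\partial E\setminus H$, which is a union of faces. □

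*Proof of Theorem 3* The implication 2⇒1 is trivial, and 1⇒3 is Proposition 1. If $Q$ is collapsible and is not a point, Lemma 2 and Proposition 2 give statement 2. A point is the Pareto set of $\|x\|^2$. □

### 3.4 Two objectives

Condition (N) does not restrict the PL type of a polyhedral Pareto set, but it does restrict its position in space. For two objectives we describe the restriction without assuming that $P$ is polyhedral.

Let $\gamma:[0,L]\to\mathbb R^n$ be an arc parametrized by length. Let $D\subset(0,L)$ be the set where $\tau=\gamma'$ exists and has norm one.

**Definition 3** The arc has increasing chords if $\|\gamma(t)-\gamma(s)\|$ does not decrease when $[s,t]$ is enlarged. It has uniformly increasing chords if, for some $\delta\in(0,1]$,
$$\frac{\langle\tau(t),\gamma(t)-\gamma(s)\rangle}{t-s}\ge\delta\qquad(t\in D,\ s\ne t).\tag2$$
Its tangent has finite quadratic variation if the sums $\sum_j\|\tau(t_j)-\tau(t_{j-1})\|^2$ are bounded over all finite increasing sequences in $D$.

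When $\gamma$ is a Pareto set, its trade-off rate is $\rho=-(F_2\circ\gamma)'/(F_1\circ\gamma)'$, the absolute slope of the Pareto front. The trade-offs are bounded if $0<\rho_-\le\rho\le\rho_+<\infty$ almost everywhere.

**Theorem 4** *Consider pairs of strongly convex objectives which have distinct minimizers and satisfy* (N).

1. *The Pareto set of such a pair is a rectifiable arc with increasing chords.*
2. *A rectifiable arc is the Pareto set of such a pair with bounded trade-offs if and only if it has uniformly increasing chords and its tangent has finite quadratic variation.*
3. *If the trade-offs are bounded, then*
$$L\le\sqrt{1+\tfrac14\log(\rho_+/\rho_-)}\ \|\gamma(L)-\gamma(0)\|.$$
*For any $\rho_-<\rho_+$, no smaller factor is valid in all dimensions.*

The closest earlier result is that of Durand-Cartagena and Lemenant [8], who characterized the $C^{1,1/2}$ curves that are trajectories of one $C^1$ convex function. Our construction follows their scheme of choosing a speed along the curve and then extending the function.

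*Proof of statement 1 and of the necessity in statement 2* Let $a_i$ minimize $F_i$. Two Pareto points with the same value of $F_1$ have the same value of $F_2$, and then coincide by strict convexity. So $F_1$ is injective on $P$, with values in $[F_1(a_1),F_1(a_2)]$.

By Theorem 2 the trajectory of $F_1$ from $a_2$ stays in $P$. Together with its limit $a_1$ it takes all these values, so it fills $P$. The same holds for the trajectory of $F_2$ from $a_1$. Thus $P$ is a rectifiable arc, which we orient from $a_1$ to $a_2$.

Put $\mu=\|\partial^0F_1(\gamma)\|$ and $\nu=\|\partial^0F_2(\gamma)\|$. By Theorem 1 these functions are positive on $(0,L)$, with $\mu$ nondecreasing and $\nu$ nonincreasing. On $D$ we have $\partial^0F_1(\gamma)=\mu\tau$ and $\partial^0F_2(\gamma)=-\nu\tau$. Almost everywhere $(F_1\circ\gamma)'=\mu$ and $(F_2\circ\gamma)'=-\nu$, so we may take $\rho=\nu/\mu$. For $s<t$, the subgradient inequality gives
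$$\langle\tau(t),\gamma(t)-\gamma(s)\rangle\ge\int_s^t\frac{\mu(r)}{\mu(t)}\,dr,\qquad
\langle\tau(s),\gamma(t)-\gamma(s)\rangle\ge\int_s^t\frac{\nu(r)}{\nu(s)}\,dr,\tag3$$
for $t\in D$ and $s\in D$ respectively. Hence the chords increase. With bounded trade-offs, (2) holds with $\delta=\rho_-/\rho_+$.

For $s<t$ in $D$ put $u=(\gamma(t)-\gamma(s))/(t-s)$. Since $\|u\|\le1$, (3) gives
$$\|\tau(t)-u\|^2\le2\Big(1-\frac{\mu(s)}{\mu(t)}\Big)\le2\log\frac{\mu(t)}{\mu(s)}.$$
Similarly $\|\tau(s)-u\|^2\le2\log(\nu(s)/\nu(t))$. Therefore
$$\|\tau(t)-\tau(s)\|^2\le4\log\frac{\rho(s)}{\rho(t)}.$$
These bounds telescope, so the quadratic variation is finite when the trade-offs are bounded. □

*Proof of the sufficiency in statement 2* Let $V(t)$ be the quadratic variation of $\tau$ on $D\cap[0,t]$. It is bounded and nondecreasing, and $\|\tau(t)-\tau(r)\|^2\le V(t)-V(r)$ for $r<t$ in $D$. Thus $\tau$ has one-sided limits, which are the one-sided derivatives of $\gamma$.

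Letting $t\downarrow a$ and then $s\uparrow a$ in (2) gives $\langle\tau(a+),\tau(a-)\rangle\ge\delta$ at each interior point $a$. By compactness there is $\eta>0$ such that $\langle\tau(t),\tau(r)\rangle\ge\delta/2$ whenever $r,t\in D$ and $0\le t-r\le\eta$. For such $r,t$, the inequality $-\log z\le(1-z)/z$ yields
$$\langle\tau(t),\tau(r)\rangle\ge e^{-(V(t)-V(r))/\delta}.\tag4$$

Put $\mu(t)=e^{V(t)/\delta+Mt}$ with $M=\max\{1,2/(\delta\eta)\}$. We claim that for some $c>0$
$$R(s,t):=\int_s^t\big(\mu(t)\langle\tau(t),\tau(r)\rangle-\mu(r)\big)\,dr\ge\frac c2(t-s)^2\qquad(t\in D,\ 0\le s\le L).\tag5$$
There are three cases.

- If $s>t$, then $R\ge\int_t^s(\mu(r)-\mu(t))\,dr\ge(s-t)^2/2$.
- If $t-\eta\le s\le t$, the integrand is at least $t-r$ by (4).
- If $s<t-\eta$, then (2) gives $R\ge\mu(t)(\delta(t-s)-1/M)\ge\delta(t-s)^2/(2L)$.

Define $\varphi_1(\gamma(t))=\int_0^t\mu$. Put $g_1(\gamma(t))=\mu(t-)\tau(t-)$ for $t>0$, and $g_1(\gamma(0))=0$. The vectors $-g_1$ are tangent to the arc. Taking left limits in (5) gives (1) at $p=\gamma(t)$ for $t>0$. It also holds at $\gamma(0)$, after decreasing $c$.

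The same construction on the reversed arc gives $\varphi_2$ and $g_2$. Along the arc $\varphi_1$ increases and $\varphi_2$ decreases, at rates bounded above and away from zero. Lemma 1 completes the proof. □

*Proof of statement 3* Let $\ell=\|\gamma(L)-\gamma(0)\|$. Integrate the first inequality of (3) with $s=0$, and the second with $t=L$. This gives
$$\ell^2\ge2\iint_{s<t}\frac{\mu(s)}{\mu(t)},\qquad \ell^2\ge2\iint_{s<t}\frac{\nu(t)}{\nu(s)}.$$
With $\omega=-\frac12\log\rho$, the arithmetic–geometric mean inequality yields
$$\ell^2\ge\int_0^L\!\!\int_0^Le^{-|\omega(s)-\omega(t)|}\,ds\,dt.$$

The function $\omega$ takes values in an interval $[a,b]$ of length $\frac12\log(\rho_+/\rho_-)$. We use the measure $\pi=\frac12(\delta_a+\delta_b+du)$ on $[a,b]$, known from the theory of magnitude of metric spaces [12]. It satisfies $\int e^{-|u-u'|}\,d\pi(u')=1$ for $u\in[a,b]$. The kernel $e^{-|u-u'|}$ is positive definite. The Cauchy–Schwarz inequality for $\pi$ and the image of Lebesgue measure under $\omega$ gives $L^2\le\ell^2(1+(b-a)/2)$, as required.

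For optimality let $k\ge2$, $h=\log(\rho_+/\rho_-)/(2k)$ and $\theta=\tanh(h/2)$. Take linearly independent unit vectors $\tau_1,\dots,\tau_k\in\mathbb R^k$ with $\langle\tau_i,\tau_j\rangle=e^{-h|i-j|}$. Form the polygonal arc with edges $l_j\tau_j$, where $l_1=l_k=(1+\theta)/2$ and the other $l_j$ equal $\theta$. Summing geometric series gives $\sum_je^{-h|i-j|}l_j=1$ for each $i$. Hence $\ell^2=L=1+(k-1)\theta$.

On edge $j$ put $\mu(t)=e^{(j-1)h+ht/L}$. For $r<t$ we have $\mu(t)\langle\tau(t),\tau(r)\rangle=\mu(r)e^{h(t-r)/L}$, so (5) holds with $c=h/L$. By symmetry, (5) holds with another positive constant on the reversed arc with $\nu=\rho_+/\mu$. The construction above gives a pair with $\rho=\rho_+\mu^{-2}\in[\rho_-,\rho_+]$, and
$$L^2/\ell^2=1+(k-1)\theta\longrightarrow1+\tfrac14\log(\rho_+/\rho_-)\quad\text{as }k\to\infty.\qquad\square$$

## 4 Illustration

Every finite tree is collapsible, and so is the cone over any finite simplicial complex. By Theorem 3 every polyhedral singularity therefore occurs, up to PL homeomorphism, in a Pareto set satisfying H5. The cone over a projective plane is one example.

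The dunce hat and Bing's house with two rooms [4,6] are contractible, but none of their triangulations admits an elementary collapse. No polyhedral copy of either is the Pareto set of finitely many strongly convex functions, in any dimension.

The first test problem of [15] has the mean objectives
$$F_1=-\tfrac12+|x+1|+\tfrac12(y+1)^2,\qquad F_2=-\tfrac12+|x-1|+(y-1)^2.$$
Minimizing $\lambda F_1+(1-\lambda)F_2$ gives $y=(2-3\lambda)/(2-\lambda)$. It gives $x=-1$ for $\lambda>\frac12$, $x=1$ for $\lambda<\frac12$, and any $x\in[-1,1]$ for $\lambda=\frac12$. The Pareto set is thus the staircase through
$$(-1,-1),\quad(-1,\tfrac13),\quad(1,\tfrac13),\quad(1,1).$$
These objectives are not strongly convex, but H5 can be tested directly. The Pareto point nearest to $(-0.9,0)$ is $(-1,0)$, and $F_2$ rises from $2.4$ to $2.5$ between them. So H5 fails for this problem.

The staircase has increasing chords, but its right angles contradict (3): take $s$ before a corner and let $t$ decrease to that corner. Hence no strongly convex pair with this Pareto set satisfies (N). After the shear $(x,y)\mapsto(x+\varepsilon y,y)$ with any $\varepsilon>0$, all edge directions have positive inner products. Theorem 4 then provides a pair which has the sheared staircase as its Pareto set and satisfies (N).

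## 5 Conclusion

For strongly convex mean objectives, the nearest point assumption behind SMSGDA identifies the problems on which bounded subgradient iterations approach the Pareto set under every weighting. Its polyhedral Pareto sets have exactly the collapsible PL types, as do those of all strongly convex problems. For two objectives with bounded trade-offs, the admissible sets are described by their chords and the quadratic variation of their tangent.

Our polyhedral construction uses many variables and objectives, and we have not determined the least numbers needed. We also do not know whether collapsibility extends to curved Pareto sets of semialgebraic strongly convex objectives.
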